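# The best regular one-way network for upstream reciprocity changes from a triangle to a carousel as the discount factor grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Under upstream reciprocity, a player who has been helped passes the help on. Masuda found that standard network models give this behavior little support, and he argued that directed networks should give even less. Here I ask how well the best directed network can do in his game. I consider unweighted networks in which each player helps $k$ players and is helped by $k$ different ones, so that direct reciprocity is absent. If the discount factor satisfies $w\le\sqrt2-1$, no such network of any size beats a directed triangle of three groups. If $w\ge7/8$, none beats the carousel tournament on $2k+1$ players. Both results are exact lower bounds on the benefit-to-cost ratio needed for cooperation. Between these ranges, infinitely many structures take turns as the optimum among networks with at most $5k/2$ players, for suitably divisible $k$. For unrestricted size and $k\ge2$, I determine the optimum in the intermediate range within a factor of $5/4$. As $k\to\infty$, arbitrarily large networks of logarithmic diameter approach the exact bounds.

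## Introduction

Upstream reciprocity is the practice of repaying help to someone other than the helper. It benefits a donor only if the chain of help comes back. Boyd and Richerson showed that, on a directed cycle, this requirement confines cooperation to small groups [1]. Masuda extended their game to arbitrary networks and derived the condition for full cooperation to be stable [2]. He evaluated it on five types of undirected networks and found that triangles make only a small difference. Because undirected links also permit direct reciprocity, he expected directed networks to be less favorable still.

Later studies have identified structures that help. Sparse and modular networks support upstream reciprocity in an evolutionary model [3], and the role of the degree is examined in [4]. Cyclic triangles can favor cooperation in evolutionary games on directed networks [5]. Cliques are optimal in a model of bilateral partnerships [6]. To my knowledge, no optimal network is known for the game in [2] when each player has several partners and reciprocal links are forbidden. This is the case in which upstream reciprocity has to work alone.

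In the present study, I solve this problem for regular networks of arbitrary size, both for small and for large discount factors. The two answers are different generalizations of the directed triangle. For intermediate discount factors, I obtain exact results for dense networks and a bound within a factor of $5/4$ for all sizes.

The closest mathematical results concern tournaments, in which every pair of nodes is joined by exactly one link. The carousel asymptotically maximizes the number of cycles of each length divisible by four [7, 8]. It also minimizes the number of arborescences among regular tournaments [9]. I borrow from [7, 8] the use of the skew-symmetric part of the adjacency matrix and its comparison with a transitive tournament after sign changes. Those results fix the number of nodes and require all pairs to be linked. Here the number of nodes is free and pairs may be unlinked, and this freedom changes the optimum.

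## Results

### Preliminary: the stability condition

Consider a strongly connected network of $N$ players with adjacency matrix $A$, and let $P_{ij}=A_{ij}/\sum_lA_{il}$. In the game of [2], donations initially flow in the steady state of $P$. A generous cooperator gives away whatever it received in the preceding step, dividing it according to its row of $P$. A defector gives nothing. One unit of donation costs the donor $c$ and is worth $b>c$ to the recipient. Payoffs are discounted by $w\in(0,1)$ per step.

By Eq. (11) of [2], every player strictly prefers cooperation to unilateral defection if and only if

$$F_i\equiv\left[P\left(I-w(I-E_i)P\right)^{-1}\right]_{ii}>\frac cb\qquad(1\le i\le N),$$

where $E_i$ has a one in position $(i,i)$ and zeros elsewhere. I call cooperation *stable* in this case.

The quantity $wF_i$ is the generating function of the first return time of the random walk to $i$. Hence $G\equiv(I-wP)^{-1}$ satisfies $G_{ii}=1/(1-wF_i)$. With $k$ the degree, put

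$$Q_i=\frac kw\,(G_{ii}-1),\qquad \bar Q=\frac1N\sum_iQ_i .$$

Cooperation is then stable exactly when

$$\frac bc>\beta\equiv w+\frac{k}{\min_iQ_i}.\tag{1}$$

I call $\beta$ the *critical ratio*, and I call one network better than another if its critical ratio is smaller. An upper bound on $\bar Q$ gives a lower bound on $\beta$. Because $\beta=1/\min_iF_i$ decreases with $w$, the threshold discount factor $w_{\rm th}$ of [2] is the solution of $\beta=b/c$.

### Model

A network is *one-way* if $A_{ij}A_{ji}=0$ for all $i$ and $j$. It is *$k$-regular* if it is unweighted and all indegrees and outdegrees equal $k$. A $k$-regular one-way network has $N\ge2k+1$. The case $k=1$ is the directed cycle of [1].

For a divisor $m$ of $k$, define the network $C(m,k)$ as follows. Place $2m+1$ groups of $k/m$ players around a circle, and let each player help all members of the next $m$ groups. This network is $k$-regular and one-way, and it has $2k+k/m$ players. The network $C(1,k)$ is a directed triangle of groups, and $C(k,k)$ is the carousel tournament.

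Every player of $C(m,k)$ has

$$Q_i=\Phi_m(w)\equiv\frac1{(1-w)(1+r)}-\frac1{r+r^{-2m}},\qquad r=1+\frac wm.\tag{2}$$

To see this, note that a walk that returns to its initial group is at its initial player with probability $m/k$. It therefore suffices to treat $k=m$. The eigenvalues of $A$ are then $m$ and $\sum_{j=1}^m\eta^{2j}=-\eta/(1+\eta)$, where $\eta^{2m+1}=1$ and $\eta\ne1$. The eigenvalues of $G$ are $1/(1-w)$ and $(1+\eta)/(1+r\eta)$. The mean of $1/(1+r\eta)$ over all $2m+1$ roots of unity is $1/(1+r^{2m+1})$, so

$$G_{ii}=\frac{1+r^{2m}}{1+r^{2m+1}}+\frac1{2m+1}\left(\frac1{1-w}-\frac2{1+r}\right).$$

This gives Eq. (2). I also use Eq. (2) to define $\Phi_m$ for real $m>0$ and, as a limit, for $m=\infty$. In particular, $\Phi_1=w^2/(1-w^3)$.

### Optimal networks of arbitrary size

**Theorem 1.** *Consider a $k$-regular one-way network with any number of players.*

*(a) If $w\le\sqrt2-1$, then $Q_i\le\Phi_1(w)$ for every player. Therefore*

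$$\beta\ge w+\frac{k(1-w^3)}{w^2},$$

*and the triangle $C(1,k)$ attains this bound.*

*(b) If $w\ge14k/(16k+1)$, and in particular if $w\ge7/8$, then $\bar Q\le\Phi_k(w)$. Therefore*

$$\beta\ge w+\frac k{\Phi_k(w)},$$

*and the carousel $C(k,k)$ attains this bound.*

The proof is given in Methods. As an example, take $k=6$ and $c/b=1/3$, which are values used in [2]. The carousel on 13 players has $w_{\rm th}\approx0.869$, which exceeds $84/97$. By part (b), no 6-regular one-way network has a smaller threshold.

### Intermediate discount factors

The optimum does not pass directly from the triangle to the carousel. Table 1 shows that intermediate values of $m$ can beat both extremes.

**Table 1. Values of $\Phi_m(w)$.** Larger values favor cooperation.

| $w$ | $m=1$ | $m=2$ | $m=4$ | $m=\infty$ |
|---|---|---|---|---|
| 0.4 | **0.1709** | 0.1631 | 0.1553 | 0.1434 |
| 0.5 | 0.2857 | **0.2863** | 0.2810 | 0.2689 |
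| 0.6 | 0.4592 | 0.4809 | **0.4857** | 0.4815 |
| 0.9 | 2.989 | 3.485 | 3.791 | **4.142** |

Among dense networks, each $m\ge2$ is optimal for some discount factor.

**Theorem 2.** *(a) If $w\le2/3$, every $k$-regular one-way network with $N\le5k/2$ players satisfies $\bar Q\le\Phi_{k/(N-2k)}(w)$.*

*(b) For each integer $m\ge2$, there is a $w_m\in[1/2,2/3)$ with the following property. If $w=w_m$ and $m$ divides $k$, then $C(m,k)$ minimizes $\beta$ among $k$-regular one-way networks with at most $5k/2$ players. Every minimizer has exactly $2k+k/m$ players.*

The next bound is weaker, but it holds for all discount factors, sizes, degree distributions and weights.

**Theorem 3.** *(a) For any one-way network, define $k$ by $1/k=N^{-1}\sum_{i,j}P_{ij}^2$. For an unweighted network, this is the harmonic mean of the outdegrees. Then*

$$\beta\ge w+\frac{k(1-w^2)}{w^2}.$$

*(b) For every integer $k\ge2$ and every $w$, the better of $C(1,k)$ and $C(k,k)$ has a critical ratio at most $5/4$ times this bound.*

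*Proof of (a).* The eigenvalues $\lambda$ of $P$ lie in the unit disk. The one-way condition gives $\sum\lambda=\sum\lambda^2=0$, and Schur's inequality gives $\sum|\lambda|^2\le N/k$. Hence

$$\bar Q=\frac{kw^2}N\sum_\lambda\lambda^2\left(\frac\lambda{1-w\lambda}-\frac w{1-w^2}\right)=\frac{kw^2}{N(1-w^2)}\sum_\lambda\lambda^2\,\frac{\lambda-w}{1-w\lambda}\le\frac{w^2}{1-w^2},$$

because $|\lambda-w|\le|1-w\lambda|$. ∎

Theorems 2 and 3(b) are proved in Methods.

### Cooperation in large networks

The networks $C(m,k)$ have at most $3k$ players. For large $k$, however, many copies can be joined at little cost.

**Theorem 4.** *Let $k\ge3$, let $m$ divide $k$, and let $\ell$ be odd. There is a strongly connected $k$-regular one-way network with $\ell(2k+k/m)$ players and diameter at most $3k(\lceil\log_2\ell\rceil+1)$ such that, for every player and every $w$,*

$$Q_i\ge\Phi_m(w)-\gamma-2\gamma^2,\qquad\gamma=\frac w{k(1-w)}.$$

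*Proof.* Choose two links $x_0\to y_0$ and $x_1\to y_1$ of $C(m,k)$ with four distinct ends. Take copies of $C(m,k)$ indexed by $a\in\mathbb Z_\ell$. For $j=0,1$, redirect the link $x_j\to y_j$ of copy $a$ to the player $y_j$ of copy $2a+j$. Both maps $a\mapsto2a+j$ are permutations, so the new network is $k$-regular. It is one-way because each link projects to a link of $C(m,k)$.

In $C(m,k)$, a set of $u$ players with $1\le u\le2k$ sends at least $uk-u(u-1)/2\ge k$ links to its complement and receives equally many. Each copy therefore stays strongly connected without its two redirected links. Any copy can be reached from any other through $\lceil\log_2\ell\rceil$ redirected links. This gives the bound on the diameter.

Let $G$ belong to $C(m,k)$, and let $G'$ be obtained by setting the two chosen entries of $P$ to zero. Counting only the walks that stay in one copy shows that $G'_{ii}$ is a lower bound for the corresponding entry in the large network. All entries of $P^j$ with $j\ge1$ are at most $1/k$, so $G'_{xy}\le G_{xy}\le\delta_{xy}+\gamma$. The resolvent identity gives

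$$\frac kw\,(G_{ii}-G'_{ii})=\sum_{j=0,1}G'_{ix_j}G_{y_ji}\le\gamma+2\gamma^2.\qquad∎$$

Now fix $x>0$ and put $w=1-x/k$. Then $\Phi_k=k/(2x)+O(1)$ and $\gamma\le1/x$. The lower bound of Theorem 1(b) and the critical ratios in Theorem 4 with $m=k$ both tend to $1+2x$. Consequently, for fixed $b/c$, the smallest threshold among $k$-regular one-way networks is

$$w_{\rm th}=1-\frac{b/c-1+o(1)}{2k}\qquad(k\to\infty).\tag{3}$$

The networks of Theorem 4 with $m=k$ satisfy Eq. (3) uniformly in their size.

## Discussion

These results show how far network design can change the negative conclusion of [2] when direct reciprocity is absent. By Eq. (3), a large population with short distances need not drive $w_{\rm th}$ to one, provided that $k$ is fixed and sufficiently large. A growing number of partners does drive it to one, however the links are arranged.

The clustering coefficient does not identify the best network. With directions ignored, it equals one for the carousel and $k/(2k-1)$ for the triangle. For small $w$ and large $k$, the carousel nevertheless needs about twice the benefit-to-cost ratio. The reason is that every two-step path in $C(1,k)$ closes into a directed triangle, whereas only a fraction $(k+1)/(2k)$ do so in $C(k,k)$. For large $w$, help circulates many times, and it matters more that few players share it.

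The exact optimum for arbitrary $N$ remains open between the two ranges of Theorem 1, where I have proved only Theorems 2 and 3. Some gap between these ranges is unavoidable. Theorem 1(a) fails at $w=1/2$ for even $k$ (Table 1), and Theorem 1(b) fails at $w=0.65$ for large even $k$ (Methods). I conjecture that $\bar Q\le\sup_{m\in\mathbb N}\Phi_m(w)$ for every regular one-way network and every $w$. As in [1, 2], stability here refers only to a single player's switch to defection.

## Methods

### Proof of Theorem 1(a)

Fix a player $i$, and let $B$ be the set of its $k$ upstream neighbors. Put $h=G\mathbf 1_B$, so that $h=\mathbf 1_B+wPh$ and $Q_i=h_i$. For a set $U$, write $h_U=k^{-1}\sum_{x\in U}h_x$. Because $P$ is doubly stochastic, this quantity equals $1/(1-w)$ for the whole population.

We have $h_x\ge1$ on $B$ and $h_x\le w/(1-w)\le1$ elsewhere. Thus $B$ carries the $k$ largest values of $h$. Let $X$ carry the next $k$ largest values, and let $Y$ be the set of remaining players. Every $x\notin B$ satisfies

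$$h_x\le wh_B,\qquad h_x\le wh_X+\frac wk\sum_{y\in B}A_{xy}h_y.\tag{4}$$

Player $i$ has no link to $B$, so $Q_i\le wh_X$. It suffices to prove $h_X\le w/(1-w^3)$.

Define

$$e(U,U')=k^{-2}\sum_{x\in U,\,y\in U'}A_{xy},\qquad f(U,U')=k^{-2}\sum_{x\in U,\,y\in U'}A_{xy}h_y,$$

and put $\epsilon=1-e(X,B)$. Regularity gives $e(B,B)+e(Y,B)=\epsilon$, and the one-way condition gives $e(B,X)\le\epsilon$. Summing $h=\mathbf 1_B+wPh$ over $X$ and over $B$, and using Eq. (4), yields

$$h_X/w\le h_B-f(B,B)-f(Y,B)+\epsilon wh_B,$$

$$h_B\le1+wf(B,B)+w^2e(B,X)h_B+w^2e(B,Y)h_X+w^2f(Y,B).$$

The last term uses the fact that a player in $Y$ receives at most $k$ links from $B$. Substitute the second inequality for the first $h_B$ in the first inequality. Since $e(B,Y)=1-e(B,B)-e(B,X)$ and $f(\cdot,B)\ge e(\cdot,B)$,

$$\frac{1-w^3}wh_X-1\le\epsilon\left[wh_B+w^2(h_B-h_X)\right]-(1-w+w^2h_X)\,e(B,B)-(1-w^2)\,e(Y,B).$$

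Here $1-w^2\ge1-w+w^2h_X$, because $h_X\le1$ and $w\le1/2$. Also $h_B\le1/(1-w)-h_X$. Therefore

$$\frac{1-w^3}wh_X-1\le\epsilon\left[\frac{w+w^2}{1-w}-(w+3w^2)h_X-(1-w)\right].$$

If $h_X>w/(1-w^3)$, the left side is positive, whereas the bracket is less than $(w^2+2w-1)/(1-w^3)\le0$. This is a contradiction. ∎

### Matrix inequalities used for Theorems 1(b) and 2(a)

Fix a $k$-regular one-way network and a number $d\ge1$. Put $m=k/d$, $r=1+w/m$ and

$$t=\frac w{2k+wd},\quad\tau=td=\frac{r-1}{r+1},\quad\theta=t(2k+d),\quad T=\tanh(2m\operatorname{artanh}\tau)=\frac{r^{2m}-1}{r^{2m}+1}.$$

Note that $1-\theta=(1-w)(1-\tau)>0$. Define the matrices

$$S=A-A^\top,\qquad L=A+A^\top+dI,\qquad H=I-tL,$$

$$Z=t^2S^\top S,\qquad R=(I+Z)^{-1},\qquad W=R+2R^2.$$

The matrices $S$, $Z$, $R$ and $W$ commute. Since $\|tL\|\le\theta<1$, the matrix $H$ is positive definite. Moreover, $G=(1-\tau)(H-tS)^{-1}$. I measure the departure from the desired bound by

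$$\varepsilon_1=\operatorname{tr}H^{-1}-N\left(\frac{1-t}{1-\tau}+\frac t{1-\theta}\right),\quad\varepsilon_2=\frac{NtT}{1+\tau T}-\operatorname{tr}(ZR),\quad\varepsilon_3=-t^3\operatorname{tr}(LS^\top WS).$$

**Lemma 1.** *If $\varepsilon_1+\varepsilon_2+\varepsilon_3\le0$, then $\bar Q\le\Phi_m(w)$.*

*Proof.* The first step is a variational bound of the kind used for nonreversible Markov chains [10]. Let $e_i$ be the $i$th unit vector and $x=(H-tS)^{-1}e_i$, so that $x_i=x^\top Hx$. For any vector $\phi$, put $y=e_i+tS^\top\phi$. Then $x_i=x^\top(y-H\phi)+\phi_i$ and $\phi^\top y=\phi_i$. Completing the square gives

$$x_i=2x^\top(y-H\phi)-x^\top Hx+2\phi_i\le y^\top H^{-1}y+\phi^\top H\phi.$$

Choose $\phi=-tSRe_i$, so that $y=Re_i$, and sum over $i$:

$$\operatorname{tr}(H-tS)^{-1}\le\operatorname{tr}H^{-1}-\operatorname{tr}\left[H^{-1}(I-R^2)\right]+\operatorname{tr}(HZR^2).$$

We have $H^{-1}\succeq I+tL$ and $I-R^2\succeq0$. We also have $I-R^2-ZR^2=ZR$ and $I-R^2+ZR^2=ZW$. Hence

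$$\operatorname{tr}(H-tS)^{-1}\le\operatorname{tr}H^{-1}-\operatorname{tr}(ZR)+\varepsilon_3.$$

Under the hypothesis, and because $kt/w=1/(1+r)$, this gives

$$\bar Q\le\frac1{1+r}\left(\frac1{1-w}-\frac{1+T}{1+\tau T}\right)=\Phi_m(w).\qquad∎$$

Let $\alpha(y)=\operatorname{artanh}(y)/y=\sum_{j\ge0}y^{2j}/(2j+1)$. This function is increasing and convex on $[0,1)$. The next proof combines Landau's inequality for tournament scores [11] with random labels, a device suggested by Radhakrishnan's proof of Bregman's theorem [12].

**Lemma 2.** *Let $K$ be a real skew-symmetric $\ell\times\ell$ matrix. Let $M$ be a symmetric nonnegative matrix with mean row sum $\delta$ such that $|K_{xy}|+M_{xy}\le1$ for all $x,y$. If $0<t\ell<1$, then $g=(I-tK)^{-1}\mathbf 1$ is positive, and $\sigma=\sum_xg_x$ satisfies*

$$t\sigma\ge\tanh\left(t\ell\,\alpha(t\delta)\right).$$

*Proof.* Skew-symmetry gives $\|g\|_2^2=\sigma\le\sqrt\ell\,\|g\|_2$, so $\|g\|_1\le\ell$. Hence $|g_x-1|=t|(Kg)_x|<1$, and $g$ is positive.

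Give $\{1,\dots,\ell\}\times[0,1]$ the measure $g_x\,d\xi$, whose total mass is $\sigma$. The kernel $K_{xy}+M_{xy}\operatorname{sgn}(\xi-\eta)$ is antisymmetric in $(x,\xi)$ and $(y,\eta)$, and its absolute value is at most one. Integrating it over $(y,\eta)$ gives the score

$$s(x,\xi)=(Kg)_x+(2\xi-1)(Mg)_x.$$

The score satisfies $|s|\le\sigma$ and $\int s=0$. Its integral over a set of mass $a$ is at most $a(\sigma-a)$, because pairs inside the set cancel. For $|\lambda|\le\sigma$, it follows that

$$\int(s-\lambda)_+\le\max_a\,a(\sigma-a-\lambda)=\frac12\int_{-\sigma}^\sigma(y-\lambda)_+\,dy.$$

A smooth convex function is an affine function plus a nonnegative mixture of the functions $(y-\lambda)_+$. Applying this to $1/(1+ty)$ gives

$$\int\frac1{1+ts}\le\frac12\int_{-\sigma}^\sigma\frac{dy}{1+ty}=\frac{\operatorname{artanh}(t\sigma)}t.$$

Put $y_x=t(Mg)_x/g_x$. Then $1+ts=g_x[1+(2\xi-1)y_x]$. This is at least $1-t\sigma>0$, so $y_x<1$, and the left side of the last display equals $\sum_x\alpha(y_x)$. Since $M$ is symmetric and $g_x/g_y+g_y/g_x\ge2$, the mean of $y_x$ is at least $t\delta$. Jensen's inequality completes the proof. ∎

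From now on, let $J$ be the all-ones matrix and $M=J-A-A^\top$. Thus $M$ marks the unlinked pairs and the diagonal. Let $\Gamma_i$ be the set of the $2k$ players linked to $i$ in either direction. Let $\delta_i\ge1$ be the mean row sum of the restriction of $M$ to $\Gamma_i$.

**Lemma 3.** *For each $i$, there is a number $\sigma_i$ with $t\sigma_i\ge\tanh(2kt\,\alpha(t\delta_i))$ and*

$$(ZR)_{ii}\ge\frac{t^2\sigma_i}{1+t^2\sum_{v\notin\Gamma_i}\min\left(\sigma_i,\,|\Gamma_i\cap\Gamma_v|\right)}.$$

*Proof.* The vector $u=Se_i$ is $\pm1$ on $\Gamma_i$ and zero elsewhere, and $(ZR)_{ii}=t^2u^\top Ru$. Let $S_0$ be the restriction of $S$ to $\Gamma_i$. Define

$$\phi=(I+t^2S_0^\top S_0)^{-1}u=\tfrac12\left[(I-tS_0)^{-1}+(I+tS_0)^{-1}\right]u$$

on $\Gamma_i$, and extend $\phi$ by zero. Since $2kt<1$, Lemma 2 applies on $\Gamma_i$ to $K_{xy}=u_xS_{xy}u_y$ and to $-K$. By transposition, both give the same sum $\sigma_i$. The positivity in Lemma 2 shows that $u_x\phi_x>0$ on $\Gamma_i$. Therefore

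$$\sigma_i=u^\top\phi=\|\phi\|_1=\|\phi\|_2^2+t^2\|S_0\phi\|_2^2.$$

By the Cauchy–Schwarz inequality,

$$u^\top Ru\ge\frac{(u^\top\phi)^2}{\phi^\top(I+Z)\phi}=\frac{\sigma_i^2}{\sigma_i+t^2\sum_{v\notin\Gamma_i}(S\phi)_v^2}.$$

Each $(S\phi)_v^2$ is at most $\|\phi\|_1^2=\sigma_i^2$. It is also at most $|\Gamma_i\cap\Gamma_v|\,\|\phi\|_2^2\le|\Gamma_i\cap\Gamma_v|\,\sigma_i$. ∎

### Proof of Theorem 1(b)

Take $d=1$ and put $n=2k+1$. Then $m=k$, $\tau=t$ and $\theta=nt$. The assumption on $w$ is equivalent to $\theta\ge7/8$.

The matrix $L$ is a symmetric 0–1 matrix with row sums $n$. The matrix $p=L^2/n$ has entries in $[0,1]$ and the same row sums. Define

$$\nu=\sum_{L_{xy}=0}p_{xy}=\sum_{L_{xy}=1}(1-p_{xy}),\qquad\Pi=\sum_{x,y}p_{xy}(1-p_{xy}),$$

where the sums run over ordered pairs. Both quantities are nonnegative and vanish for a tournament. I bound the three terms of Lemma 1 by them.

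*The term $\varepsilon_1$.* Write the eigenvalues of $L$ as $\lambda=ny$ with $|y|\le1$. The traces of the first four powers of $L$ give

$$\sum\lambda=N,\qquad\sum\lambda^2=nN,\qquad\sum\lambda^2(1-y)=\nu,\qquad\sum\lambda^2(1-y^2)=\Pi.$$

We have the identity

$$\frac1{1-t\lambda}=1+t\lambda+\frac{t^2\lambda^2}{1-\theta}\left[1-\frac{\theta(1-y)}{1-\theta y}\right].$$

Since $(1-\theta y)(2+\theta y)\le9/4$,

$$\frac{1-y}{1-\theta y}\ge\frac49(1-y)(2+\theta y)=\frac49\left[(2-\theta)(1-y)+\theta(1-y^2)\right].$$

Summing over the eigenvalues and using $\theta\ge7/8$ yields

$$\varepsilon_1\le-\frac{4t^2\theta}{9(1-\theta)}\left[(2-\theta)\nu+\theta\Pi\right]\le-t^2\theta\,(4\nu+3\Pi).\tag{5}$$

*The term $\varepsilon_2$.* Because $\delta_i\ge1$, Lemma 3 gives $t\sigma_i\ge T$. In its denominator, use $\sigma_i$ for $v=i$ and $|\Gamma_i\cap\Gamma_v|=np_{iv}$ for the other $v$. With $\nu_i=\sum_{v:L_{iv}=0}p_{iv}$,

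$$(ZR)_{ii}\ge\frac{tT}{1+tT+t\theta\nu_i}\ge\frac{tT}{1+tT}-t^2\theta\nu_i.$$

Hence

$$\varepsilon_2\le t^2\theta\nu.\tag{6}$$

*The term $\varepsilon_3$.* The columns of $S$ sum to zero, so

$$(LS)_{xy}=\sum_vL_{xv}S_{vy}=-\sum_v(1-L_{xv})S_{vy}.$$

The first sum has at most $np_{xy}$ nonzero terms, and the second has at most $n(1-p_{xy})$. Thus $|(LS)_{xy}|\le nq_{xy}$, where $q_{xy}=\min(p_{xy},1-p_{xy})$. Entry by entry, $2q\le(1-p)+2p(1-p)$ and $q^2\le p(1-p)$.

Since $\|Z\|\le(2kt)^2<1$, the eigenvalues of $W$ lie in $[1,3]$. Write $W=2I+W_1$ with $\|W_1\|\le1$. Then $\operatorname{tr}(LS^\top WS)$ is the sum of three terms:

$$2\operatorname{tr}(LS^\top S)=2\sum_{x,y}(LS)_{xy}S_{xy}\ge-n\sum_{L_{xy}=1}2q_{xy}\ge-n(\nu+2\Pi),$$

$$\operatorname{tr}(pS^\top W_1S)\ge-\frac1n\sum_{x,y}(LS)_{xy}^2\ge-n\Pi,$$

$$\operatorname{tr}\left((L-p)S^\top W_1S\right)\ge-n\sum_{x,y}|L_{xy}-p_{xy}|=-2n\nu.$$

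The last line holds because every entry of $S^\top W_1S$ has absolute value at most $2k<n$. Therefore

$$\varepsilon_3\le t^2\theta\,(3\nu+3\Pi).\tag{7}$$

The right sides of Eqs. (5)–(7) sum to zero, and Lemma 1 gives $\bar Q\le\Phi_k(w)$. ∎

### Proof of Theorem 2(a)

Take $d=N-2k$, so that $\theta=tN$. The assumptions give $m\ge2$ and $\tau=w/(2m+w)\le1/7$. The matrix $M$ has row sums $d$, and $L=J+(dI-M)$ is positive semidefinite. With $M_x$ denoting row $x$ of $M$, define

$$\Delta=\operatorname{tr}\left[(dI-M)M^2\right]=\frac12\sum_{x,y}M_{xy}\|M_x-M_y\|_2^2\ge0.$$

*The term $\varepsilon_1$.* The eigenvalues $\mu$ of $M$ lie in $[-d,d]$ and satisfy $\sum\mu=N$ and $\sum\mu^2=Nd$. Put $a=1-\tau$. Since $H=aI+tM-tJ$,

$$\operatorname{tr}H^{-1}=\frac{Nt}{1-\theta}+\sum_\mu\frac1{a+t\mu}.$$

Using $a+td=1$, expand

$$\frac1{a+t\mu}=\frac1a-\frac{t\mu}{a^2}+\frac{t^2\mu^2}{a^2}+\frac{t^3\mu^2(d-\mu)}{a^2(a+t\mu)}.$$

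The first three terms sum to $N(1-t)/a$. Hence

$$\varepsilon_1\le\frac{t^3\Delta}{(1-\tau)^2(1-2\tau)}\le\frac{343}{180}\,t^3\Delta\le1.91\,t^3\Delta.$$

*The term $\varepsilon_2$.* Counting the entries of $M$ between $\Gamma_i$ and its complement gives $2k(d-\delta_i)=d^2-(M^3)_{ii}$. These numbers sum to $\Delta$. On $[0,1/7]$, we have $\alpha'(y)\le y/(1-y^2)<0.15$. Since $2kt\,\alpha(\tau)=2m\operatorname{artanh}\tau$, Lemma 3 gives

$$t\sigma_i\ge T-0.15\,t^2\cdot2k(d-\delta_i).$$

Exactly $d$ players lie outside $\Gamma_i$, so Lemma 3 also gives $(ZR)_{ii}\ge t\cdot t\sigma_i/(1+\tau t\sigma_i)$. The function $y/(1+\tau y)$ is increasing with slope at most one for $y\ge0$. Thus $\varepsilon_2\le0.15\,t^3\Delta$.

*The term $\varepsilon_3$.* The nonzero eigenvalues of $Z$ have even multiplicity, and $w\le2/3$ implies $t\le1/(3k+d)$. Hence

$$\|Z\|\le\tfrac12\operatorname{tr}Z=t^2Nk\le\frac{k(2k+d)}{(3k+d)^2}\le\frac29.$$

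It follows that $W\succeq(261/121)I\succeq2.15I$. Because $JS=0$ and $|S_{xy}|=1-M_{xy}$,

$$\operatorname{tr}(LS^\top S)=\frac12\sum_{x,y}M_{xy}\|S_x-S_y\|_2^2\ge\Delta.$$

As $L\succeq0$, we obtain $\varepsilon_3\le-2.15\,t^3\Delta$.

Since $1.91+0.15<2.15$, Lemma 1 applies. ∎

### Dependence of $\Phi_m$ on $m$

Put $z=w/m\ge0$ and

$$\Lambda(z)=\frac{\ln(1+z)}z=\int_0^1\frac{d\xi}{1+z\xi},\qquad V(z)=1+z+e^{-2w\Lambda(z)}.$$

Then $\Phi_m=1/[(1-w)(2+z)]-1/V$. Its derivative in $z$ has the sign of $\Psi-1$, where

$$\Psi(w,z)=(1-w)\,V'(z)\left(\frac{2+z}{V(z)}\right)^2.$$

The Cauchy–Schwarz inequality gives $2\Lambda'^2\le\Lambda\Lambda''\le\Lambda''$. Hence $V''=2we^{-2w\Lambda}(2w\Lambda'^2-\Lambda'')<0$. Also $V'>1$ and $V<2+z$, so $(2+z)/V$ decreases. Thus $\Psi$ strictly decreases with $z$, and $\Phi_m$ is strictly unimodal, possibly monotone, in $1/m$. Direct evaluation gives

$$\Psi(1/2,\,1/4)\approx1.058,\qquad\Psi(0.65,\,0)\approx1.018,\qquad\Psi(2/3,\,0)\approx0.982.$$

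The middle value shows that $C(k/2,k)$ beats the carousel at $w=0.65$ for all large even $k$.

*Proof of Theorem 2(b).* Let $x(w)$ be the maximizer of $\Phi_{1/x}(w)$ over $0\le x\le1/2$. It is unique and therefore continuous in $w$. The first and third values above give $x(1/2)=1/2$ and $x(2/3)=0$. Choose $w_m\in[1/2,2/3)$ with $x(w_m)=1/m$. The claim follows from Theorem 2(a) and Eqs. (1) and (2). ∎

*Proof of Theorem 3(b).* By Eq. (1), it suffices to show that $\max(\Phi_1,\Phi_k)\ge\frac45\,w^2/(1-w^2)$. For $w\le3/5$, the value $\Phi_1$ meets this bound because $(1+w)/(1+w+w^2)\ge4/5$.

For $w\ge3/5$, unimodality gives $\Phi_k\ge\min(\Phi_2,\Phi_\infty)$. First,

$$\Phi_\infty=\frac w{2(1-w)}-\frac{\tanh w}2\ge\frac{w^2}{2(1-w)}\ge\frac45\,\frac{w^2}{1-w^2}.$$

Second, with $z=w/2$,

$$\Phi_2=\frac{z^2(3+4z+2z^2)}{(1-w)(1+2z+4z^2+3z^3+z^4)}.$$

The required bound for $\Phi_2$ is equivalent to $1+14z^2+28z^3+16z^4\le18z$. This holds at $z=0.3$ and at $z=0.5$, and it holds between them by convexity. ∎
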